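\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Crit}{Crit}

\title{Non-asymptotic selection among linear estimators in regression models and inverse problems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bechar's risk bound for penalized selection among arbitrary linear estimators in a Gaussian linear model. The random term to be controlled is a quadratic polynomial of the noise, and it is bounded pointwise by a multiple of the squared norm of the noise. One translation in a Gaussian integral therefore removes its linear and constant terms, and with them the unknown bias. No tail inequality is needed. The proof gives the full theorem with a smaller remainder, and it also covers smaller penalties.
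\end{abstract}

\section*{Summary of the main results}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|_{\op}$ is the operator norm, $I_q$ is the identity matrix of order $q$, and $t_+=\max(t,0)$.

One observes $y=X\beta+Rz$, with $z$ standard Gaussian, and knows a matrix $\K$ such that $\beta=\K X\beta$. An estimator $\tilde\beta$ is chosen from a finite collection $\{\hat\beta_m=\Psi_m y,\ m\in\M\}$ by minimizing a penalized criterion. The main theorem of Bechar \cite[Theorem 1]{bechar} states that, for $\theta\in(0,1)$ and $\lambda>0$,
\[
(1-\theta)\E\|\tilde\beta-\beta\|^2\le
\min_m\big\{\E\|\hat\beta_m-\beta\|^2-2\tr(R^T\K^T\Psi_mR)+\pen(m)\big\}
+\max_m\big\{Q_m-\pen(m)\big\}+\frac{2\Sigma}{\lambda},
\]
where the $Q_m$ are explicit thresholds and $\Sigma$ measures the size of the collection. We prove this with the same $Q_m$ and with $4/e^2\approx0.54$ in place of the constant $2$ in the last term. The argument also shows that the spectral quantity $r_m^*/\theta+s_m^+$, which enters $Q_m$, can be lowered to $\|\K R\|_{\op}^2/\theta$, a number that does not depend on $m$.

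\section{Introduction}

Our setting is the linear model
\begin{equation}\label{model}
y=X\beta+Rz,
\end{equation}
in which the $n\times p$ matrix $X$ and the $n\times n$ matrix $R$ are known, $\beta\in\mathbf R^p$ is unknown and deterministic, and $z\sim N(0,I_n)$. Either matrix may be rank deficient, and no relation between $n$ and $p$ is required. The target is $\beta$ in the inverse problem framework and $X\beta$ in the regression framework.

The non-asymptotic theory of penalization was developed by Barron, Birg\'e and Massart \cite{bbm}, and sharpened for Gaussian projection estimators by Birg\'e and Massart \cite{bm01,bm07}. Bechar \cite{bechar} carried the approach of \cite{bm07} over to arbitrary linear estimators and correlated noise. His proof rests on a Bernstein-type inequality for $z^TAz+b^Tz$ \cite{bernstein}, obtained by computing a Laplace transform and applying a lemma of \cite{bm98}. The resulting deviation bound depends on the bias of the estimator through $b$. He then splits a square root, absorbs the bias with the help of an auxiliary parameter, separates the deviation level from the model index, and integrates the tail.

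Other oracle inequalities for selection among linear estimators are due to Arlot and Bach \cite{ab}, Baraud, Giraud and Huet \cite{bgh}, and Cauchois, Ali and Duchi \cite{cad}. For aggregation, see Dalalyan and Salmon \cite{ds} and, recently, Peng \cite{peng}. The arguments closest to ours are those of Dai, Rigollet, Xia and Zhang \cite[Lemma A.1]{drxz}, Bellec \cite[Section 3]{bellec}, and Montuelle and Le Pennec \cite{mlp}. These authors prove different statements, but they already work directly with exponential moments, in which a negative quadratic term compensates for the bias. They still expand the random term in the bias, bound the contribution of its linear part, and tune the exponent so that this contribution is absorbed.

Our contribution is the observation that this computation can be skipped, with no loss in the constants. If $\delta$ is the error of a linear estimator and $\xi=\K Rz$, the term to be controlled is $2\xi^T\delta-\theta\|\delta\|^2$, which never exceeds $\|\xi\|^2/\theta$. Lemma \ref{lem} shows that, under a pointwise bound of this kind, the relevant exponential moments of a quadratic polynomial are at most those of its quadratic part. The linear and constant terms are never written down. This is in the spirit of Anderson's principle \cite{anderson} that the centred position is extremal, although we do not use his theorem.

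The other ingredients are classical. The comparison of criteria that opens the proof is the usual one \cite{bm07,bechar}. Summing expected positive parts is a device of the risk hull literature \cite{cg,golubev}. The bound on the logarithm at the end of Lemma \ref{lem} is the one behind the inequalities of Laurent and Massart \cite{lm} and of \cite{bernstein}; we reprove it in one line. None of the cited results is assumed.

Section \ref{sec:coll} introduces the estimators. Section \ref{sec:main} states the risk bounds and comments on the penalty, Section \ref{sec:id} discusses identifiability, and Section \ref{sec:concl} concludes. The proof of the main theorem is in the appendix.

\section{The collection of linear estimators}\label{sec:coll}

Let $\M$ be a finite nonempty set. For $m\in\M$, let $\hat\beta_m=\Psi_my$, where $\Psi_m$ is any deterministic $p\times n$ matrix. Tikhonov regularization, linear filtering and least squares on a subspace all have this form. The error
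\begin{equation}\label{error}
\delta_m:=\hat\beta_m-\beta=(\Psi_mX-I_p)\beta+\Psi_mRz
\end{equation}
is an affine function of $z$, and the quadratic risk is
\begin{equation}\label{risk}
\E\|\hat\beta_m-\beta\|^2=\|\beta\|^2+\beta^TX^T\Psi_m^T\Psi_mX\beta-2\beta^T\Psi_mX\beta+\|\Psi_mR\|^2 .
\end{equation}

\section{Data-driven selection in inverse problems and in regression}\label{sec:main}

As in \cite{bechar}, we impose the linear identifiability condition: a known $p\times n$ matrix $\K$ satisfies
\begin{equation}\label{identif}
\beta=\K X\beta .
\end{equation}

\subsection{Model selection}

Given a deterministic function $\pen:\M\to\mathbf R$, let $\tilde m$ minimize
\begin{equation}\label{crit}
\Crit(m)=y^T\big(\Psi_m^T\Psi_m-2\K^T\Psi_m\big)y+\pen(m),
\end{equation}
with ties broken by any measurable rule. The penalized estimator is $\tilde\beta=\hat\beta_{\tilde m}$.

\begin{theorem}\label{main}
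Suppose that \eqref{model} and \eqref{identif} hold. Fix $\theta\in(0,1)$, $\lambda>0$ and positive numbers $L_m,h_m$ for $m\in\M$, and put $\Sigma=\sum_{m\in\M}e^{-L_m}$. Define
\[
A_m=R^T\big(-\theta\Psi_m^T\Psi_m+\K^T\Psi_m+\Psi_m^T\K\big)R,\qquad
B_m=(\theta\Psi_m-\K)RR^T(\theta\Psi_m-\K)^T .
\]
Let $s_m^+$ be the largest positive eigenvalue of $A_m$ (zero if there is none), let $r_m^*$ be the largest singular value of $B_m$, and set
\[
c_m=\frac{r_m^*}{\theta}+s_m^+,\qquad u_m=\frac{\|A_m\|}{\sqrt{L_m}+\sqrt{L_m+h_m}},
\]
\begin{equation}\label{Q}
Q_m=\tr A_m+2c_mL_m+2\|A_m\|\sqrt{L_m+h_m}+\lambda(c_m+u_m)^2 .
\end{equation}
Then, whatever the penalty,
\begin{multline}\label{bound}
(1-\theta)\E\|\tilde\beta-\beta\|^2\le
\min_{m\in\M}\Big\{\E\|\hat\beta_m-\beta\|^2-2\tr(R^T\K^T\Psi_mR)+\pen(m)\Big\}\\
+\max_{m\in\M}\big\{Q_m-\pen(m)\big\}+\frac{4\Sigma}{e^2\lambda}.
\end{multline}
The same bound holds if the $c_m$ are replaced by any numbers $c_m\ge\|\K R\|_{\op}^2/\theta$.
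\end{theorem}

Since $\tr A_m=2\tr(R^T\K^T\Psi_mR)-\theta\|\Psi_mR\|^2$, the threshold \eqref{Q} is exactly that of \cite{bechar}. In view of \eqref{risk} and $4/e^2<2$, Theorem \ref{main} contains \cite[Theorem 1]{bechar}. It is proved in Appendix 1.

\subsection{The corresponding result in the regression framework}

The predictive bound \cite[Theorem 2]{bechar} needs no identifiability condition, and it follows by the same substitution as in that paper.

\begin{theorem}\label{pred}
Suppose that \eqref{model} holds. Define $\Crit(m)$, $\tilde m$ and $Q_m$ as above, with $I_n$ in place of $\K$ and $X\Psi_m$ in place of $\Psi_m$. Then
\begin{multline*}
(1-\theta)\E\|X\hat\beta_{\tilde m}-X\beta\|^2\le
\min_{m\in\M}\Big\{\E\|X\hat\beta_m-X\beta\|^2-2\tr(R^TX\Psi_mR)+\pen(m)\Big\}\\
+\max_{m\in\M}\big\{Q_m-\pen(m)\big\}+\frac{4\Sigma}{e^2\lambda}.
\end{multline*}
\end{theorem}

\begin{proof}
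Apply Theorem \ref{main} with $(I_n,X\beta,I_n,X\Psi_m)$ in place of $(X,\beta,\K,\Psi_m)$. Condition \eqref{identif} then holds trivially.
\end{proof}

\subsection{Comments on the penalty}\label{sec:pen}

The natural choice is $\pen(m)=Q_m$. Both this penalty and the resulting bound increase with $c_m$, so the best value allowed by Theorem \ref{main} is $c_m=\|\K R\|_{\op}^2/\theta$. With it, one computes a single operator norm instead of two eigenvalues per model.

For example, let $X=R=\K=I_n$ and let $\Psi_m$ be an orthogonal projector of rank $D_m$, with $0<D_m<n$. Then $A_m=(2-\theta)\Psi_m$, $s_m^+=2-\theta$ and $r_m^*=1$. The coefficient $2c_m$ of $L_m$ drops from $2/\theta+4-2\theta$ to $2/\theta$. At the value $\theta=3/4$ recommended in \cite{bechar}, this is a drop from $31/6$ to $8/3$. The first three terms of $Q_m$ become
\[
(2-\theta)\Big(D_m+2\sqrt{D_m(L_m+h_m)}\Big)+\frac{2L_m}{\theta},
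\]
which has the shape of the penalties of \cite{bm07} for projection estimators.

\section{The role of linear identifiability}\label{sec:id}

Condition \eqref{identif} is used only to write $\K y-\beta=\K Rz$. Without it, one still has $\K y-\mu=\K Rz$ for $\mu=\K X\beta$, and $\hat\beta_m-\mu$ is still affine in $z$ with linear part $\Psi_mRz$. The same proof therefore gives \eqref{bound} for every $\beta$, provided the errors of $\tilde\beta$ and $\hat\beta_m$ are measured from $\mu$.

\section{Conclusion}\label{sec:concl}

We close with two questions about the argument.
\begin{itemize}
\item What has been removed from the original proof? The expansion in the bias, the Laplace transform with a linear term, its conversion into a tail bound, the absorption of the bias, the separation of the deviation level from the model, and the integration of the tail. What remains is a comparison of criteria, a centred Gaussian integral and a few scalar inequalities.
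\item Can smaller penalties be used, as asked in the conclusion of \cite{bechar}? Yes, to the extent described in Section \ref{sec:pen}. We prove no lower bound, and we do not claim that these penalties are minimal.
\end{itemize}

\section{Appendix}

\subsection*{Appendix 1: Proof of Theorem \ref{main}}

\begin{proof}
The only property of $c_m$ that we use is $\|\K R\|_{\op}^2\le\theta c_m$. The value $r_m^*/\theta+s_m^+$ has this property, because for all $x\in\mathbf R^n$
\[
\|\K Rx\|^2=\|(\theta\Psi_m-\K)Rx\|^2+\theta\,x^TA_mx\le(r_m^*+\theta s_m^+)\|x\|^2 .
\]

Put $\xi=\K y-\beta=\K Rz$. Since $\Crit(m)=\|\delta_m-\xi\|^2-\|\K y\|^2+\pen(m)$, the index $\tilde m$ also minimizes $U_m=\|\delta_m\|^2-2\xi^T\delta_m+\pen(m)$. With $W_m=2\xi^T\delta_m-\theta\|\delta_m\|^2$, we get
\begin{align*}
(1-\theta)\|\delta_{\tilde m}\|^2&=U_{\tilde m}+W_{\tilde m}-\pen(\tilde m)\\
&\le\min_mU_m+\max_m\{Q_m-\pen(m)\}+\sum_m(W_m-Q_m)_+ .
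\end{align*}
By \eqref{error}, $\E[\xi^T\delta_m]=\tr(R^T\K^T\Psi_mR)$, so $\E U_m$ is the expression minimized in \eqref{bound}. As $\E\min_mU_m\le\min_m\E U_m$, it suffices to show that
\begin{equation}\label{goal}
\E(W_m-Q_m)_+\le\frac{4e^{-L_m}}{e^2\lambda}\qquad\text{for each }m\in\M.
\end{equation}

Fix $m$ and drop it from the notation. By \eqref{error}, $W$ is a polynomial in $z$ of degree at most two, with quadratic part $z^TAz$. For every value of $z$,
\[
W=\frac{\|\xi\|^2-\|\xi-\theta\delta\|^2}{\theta}\le c\|z\|^2 .
\]
Suppose that $A\neq0$, so that $u>0$, and put $d=c+u$. By the definition of $u$, each of $\|A\|^2/(2u)$ and $2uL$ is at most $\|A\|\sqrt{L+h}$. Hence
\[
Q\ge\tr A+\frac{\|A\|^2}{2u}+2dL+\lambda d^2 ,
\]
and Lemma \ref{lem} below gives $\E\,e^{(W-Q)/(2d)}\le e^{-L-\lambda d/2}$. We now use $t_+\le e^{t-1}$, first at $t=(W-Q)/(2d)$ and then at $t=\lambda d/2$:
\[
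\E(W-Q)_+\le\frac{2d}{e}\,e^{-L-\lambda d/2}\le\frac{4e^{-L}}{e^2\lambda}.
\]
This is \eqref{goal}. If $A=0$, run the same lines with $\varepsilon>0$ in place of $\|A\|$, also in $u$ and $Q$, and let $\varepsilon\downarrow0$.
\end{proof}

\subsection*{Appendix 2: An exponential moment bound and its proof}

\begin{lemma}\label{lem}
Let $W$ be a real polynomial of degree at most two on $\mathbf R^n$, with quadratic part $x^TAx$, where $A$ is symmetric. Suppose that $c\ge0$ and that $W(x)\le c\|x\|^2$ for all $x$. Then, for $z\sim N(0,I_n)$, $u>0$ and $d=c+u$,
\[
2d\,\log\E\,e^{W(z)/(2d)}\le\tr A+\frac{\|A\|^2}{2u}.
\]
\end{lemma}

\begin{proof}
Since $x^TAx=\lim_{t\to\infty}W(tx)/t^2\le c\|x\|^2$, the eigenvalues $a_1,\dots,a_n$ of $A$ are at most $c$, and $dI_n-A$ is positive definite. The nonnegative polynomial $q(x)=d\|x\|^2-W(x)$ thus attains its minimum at some point $x_0$, and
\[
q(x)\ge q(x)-q(x_0)=(x-x_0)^T(dI_n-A)(x-x_0).
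\]
Translating by $x_0$, we obtain
\[
\E\,e^{W(z)/(2d)}=\int_{\mathbf R^n}e^{-q(x)/(2d)}\frac{dx}{(2\pi)^{n/2}}
\le\int_{\mathbf R^n}e^{-x^T(I_n-A/d)x/2}\frac{dx}{(2\pi)^{n/2}}
=\prod_{k=1}^n\Big(1-\frac{a_k}{d}\Big)^{-1/2}.
\]
Finally, $d-ta_k\ge u$ for $0\le t\le1$, so
\[
-d\log\Big(1-\frac{a_k}{d}\Big)=a_k+\int_0^1\frac{a_k^2\,t}{d-ta_k}\,\mathrm dt\le a_k+\frac{a_k^2}{2u}.
\]
Summing over $k$ proves the lemma.
\end{proof}

\end{document}
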